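# Deviation bounds for the smoothed Huber estimator in change-plane regressions: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Liu, Huang, Zhou and Zhang (2024, Theorem 3) states sub-Gaussian deviation bounds for a smoothed Huber estimator in a change-plane regression with heavy-tailed errors. This theorem cannot be proved as intended. Read literally, its assumptions are contradictory. Once the contradiction is removed, each of its two inequalities is false at the tuning recommended in that paper. A corrected theorem is proved here for compact parameter spaces, with dimension-free constants. It contains additional terms for the smoothing bias and for large errors, and it gives the claimed rates whenever these terms are dominated. The proof uses Bernstein's inequality, one elementary chaining lemma and a growth bound for the population risk.

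*Keywords:* Change plane; Heavy-tailed data; Huber loss; Smoothing bias; Sub-Gaussian deviation.

## 1 Introduction

A change-plane regression describes two subgroups that are separated by an unknown hyperplane. The data are $n$ independent copies of $(y,X,Z,U_1,U_2)$ with

$$y=X^{\rm T}\alpha^*+Z^{\rm T}\beta^*\,\mathbf 1(U_1+U_2^{\rm T}\eta^*\ge0)+\epsilon ,$$

where $\alpha^*\in\mathbb R^p$, $\beta^*\in\mathbb R^q\setminus\{0\}$ and $\eta^*\in\mathbb R^{r-1}$. Write $\theta=(\alpha,\beta)$, $\zeta=(\theta,\eta)$ and $d=p+q+r$. The error has a finite moment of order $2+\delta$ for some $\delta\ge0$.

### 1.1 Robust subgroup-classifier learning

Seo and Linton (2007) studied least squares after smoothing the indicator with a bandwidth $h$. For a smoothed squared loss in fixed dimension, Mukherjee et al. (2020) obtained asymptotic normality under $nh\to\infty$. Ohnishi and Li (2026) bounded the smoothing bias of a related mixture likelihood by $O(h)$. For heavy-tailed errors, Sun et al. (2020) analyzed linear Huber regression with a diverging robustification parameter $\tau$, and Mukherjee et al. (2021) treated unsmoothed Huber estimation of a change plane between two constants.

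Liu et al. (2024), henceforth LHZZ, combined smoothing with the Huber loss. For $t>0$, put

$$s=\sqrt{(d+t)/n},\qquad a=s+\tau^{-(1+\delta)} .$$

Up to the values of the constants, their Theorem 3 asserts the following. If $h\to0$ and $nh^2/d\to\infty$, then with probability at least $1-21\exp(-t)$,

$$\|\hat\theta-\theta^*\|\le Ca \tag{1}$$

and

$$\|\hat\eta-\eta^*\|\le Ch^{1/2}a. \tag{2}$$

### 1.2 Main contributions

First, the status of this assertion is settled. As printed it is vacuously true, because no model satisfies its assumptions (Proposition 1). Under the evidently intended assumptions, both (1) and (2) are false (Proposition 2). What is proved below is therefore a corrected theorem, not the printed one.

Second, the corrected theorem has a short proof. The population risk grows quadratically in a suitable distance on the whole parameter space, so a single peeling argument bounds $\hat\eta$. The first-order condition in $\theta$ then bounds $\hat\theta$. The proof needs no preliminary consistency step, empirical Hessian, second derivative of the smoothing function or VC theory, and it uses no result of LHZZ. Their proof is in a supplement that was not available to me, so I make no line-by-line comparison with it.

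Several ingredients are borrowed. The distance, which is quadratic and then linear in $\eta$, appears in Lemma 2.5 of Mukherjee et al. (2020). Chaining in moments and peeling are classical (van der Vaart and Wellner, 1996, Sections 2.2 and 3.2; Dirksen, 2015). The treatment of the Huber bias follows Sun et al. (2020). The use of one large error to rule out sub-Gaussian tails is in the spirit of Catoni (2012).

### 1.3 Notation and organization of paper

The Euclidean norm is $\|\cdot\|$, the $L^k$ norm of a random variable is $\|\cdot\|_k$, and $\mathbb P_n$ is the empirical mean. Positive constants $c,C$ may change from line to line. They depend only on $\|\beta^*\|$ and the constants in the assumptions, and never on $n,d,t,h$ or $\tau$.

Section 2 states the corrected theorem, Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Robust subgroup-classifier learning

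### 2.1 Robust estimation

Let $L_\tau$ be the Huber loss, so that $L_\tau(0)=0$ and $L_\tau'(u)=\psi(u)=\operatorname{sgn}(u)\min(|u|,\tau)$. For a smoothing function $K$, set

$$K_\eta=K\{(U_1+U_2^{\rm T}\eta)/h\},\qquad \ell(\zeta)=L_\tau(y-X^{\rm T}\alpha-Z^{\rm T}\beta K_\eta).$$

The estimator $\hat\zeta=(\hat\theta,\hat\eta)$ is any global minimizer of $\mathbb P_n\ell(\zeta)$ over $\Theta=\Theta_\theta\times\Theta_\eta$.

### 2.2 Nonasymptotic properties

Let $\omega=U_1+U_2^{\rm T}\eta^*$ and $\mathcal V=(X,Z,U_2)$. The numbering of the assumptions follows LHZZ, whose (A3) is not needed.

- **(A1)** For all unit vectors $u$ and all $k\ge1$, the $L^k$ norms of $u^{\rm T}X$, $u^{\rm T}Z$ and $u^{\rm T}U_2$ are at most $K_1\sqrt k$. The eigenvalues of ${\rm E}(XX^{\rm T}|U_2)$, ${\rm E}(ZZ^{\rm T}|U_2)$ and ${\rm E}(U_2U_2^{\rm T})$ are at least $K_0>0$.
- **(A2)** The error is independent of the covariates, ${\rm E}\epsilon=0$, and ${\rm E}|\epsilon|^{2+\delta}=M_\delta<\infty$.
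- **(A4)** Given $\mathcal V$, the variable $\omega$ has a continuously differentiable density $f$ with $f\le\kappa_f$, $|f'|\le\kappa_f$ and $f(0)\ge\delta_{f_0}>0$.
- **(A5)** $K$ is continuously differentiable, $K(-u)=1-K(u)$ and $K(\infty)=1$. Each of $\sup|K'|$, $\int|K'|$ and $\int|uK'(u)|\,du$ is at most $\kappa_k$.
- **(A6)** For some $\delta_k>0$, $2K(u)-1\ge\delta_k\min(u,1)$ for all $u\ge0$.
- **(A7)** $\Theta$ is compact, contains $\zeta^*$ and lies in a ball of radius $K_2$ about zero. The set $\Theta_\theta$ is convex.

**Remark 1.** Apart from the omission of unused conditions, there are four differences from LHZZ.

1. They phrase sub-Gaussianity through ${\rm E}(X|U_2)$ and ${\rm E}(Z|U_2)$. Here it is imposed on $X$ and $Z$.
2. Their (A4) also conditions on $y$, which is impossible by Proposition 1.
3. Their bound on $\hat\eta$ contains a constant $\delta_k$ that their main text does not define. Assumption (A6) supplies one. It holds for their three smoothing functions, namely $\Phi(u)$, the logistic function and $\Phi(u)+u\phi(u)$, because each has $K'(0)>0$ and exceeds $1/2$ on $(0,\infty)$.
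4. They do not restrict the parameter space. Proposition 2(c) shows that some restriction is necessary.

**Theorem 1.** *Assume (A1), (A2) and (A4)–(A7). There is a constant $C$ with the following property. Let $\tau\ge C$ and $0<h\le1/C$, and let $t>0$ satisfy $t\ge d\log\{\tau d/(nh)\}$. Then, with probability at least $1-\exp(-t)$,*

$$\|\hat\theta-\theta^*\|\le C\{s+\tau^{-(1+\delta)}+\tau s^2+h\} \tag{3}$$

*and*

$$\|\hat\eta-\eta^*\|\le C\{h^{1/2}s+h\tau^{-(1+\delta)}+\tau s^2+h^2\}. \tag{4}$$

Every $t>0$ is allowed when $\tau d\le nh$. The condition $nh^2/d\to\infty$ is not required, and the Huber bias in (4) is smaller than that in (2) by a factor $h^{1/2}$. Comparing terms gives the following consequence.

**Corollary 1.** *Assume (A1), (A2) and (A4)–(A7), and let $\tau\ge C$, $h\le1/C$, $nh^2\ge d$ and $t>0$. Each of the following holds with probability at least $1-\exp(-t)$.*

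1. *If $\tau s\le1$ and $h\le a$, then (1) holds.*
2. *If $\tau s\le h^{1/2}$ and $h^{3/2}\le a$, then (2) holds.*

In both cases $\tau s\le1$, so $\tau d\le\sqrt{nd}\le nh$ and Theorem 1 applies. In particular, the choice $\tau=1/s$, $h=s$ gives $\|\hat\theta-\theta^*\|\le C\sqrt{(d+t)/n}$ under a second moment alone. This is the sub-Gaussian property that LHZZ sought.

## 3 Counterexamples

**Proposition 1.** *No model with $\beta^*\ne0$ satisfies (A1), (A2) and (A4) as printed in LHZZ, where the density in (A4) is conditional on $(y,X,Z,U_2)$.*

Now remove $y$ from the conditioning, and consider the following model:

- $X=Z=U_2=1$, $U_1\sim N(0,1)$, $\zeta^*=(0,1,0)$ and $\Theta=[-2,2]^3$;
- $\epsilon$ is symmetric and independent of $U_1$, with ${\rm P}(|\epsilon|>x)=x^{-3}$ for $x\ge1$;
- $K$ is the logistic function.

This model satisfies (A1)–(A5) of LHZZ with that change, as well as all the assumptions of Section 2.2. Take the tuning that LHZZ recommend,

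$$t=\log n,\qquad \tau=\sqrt{n/\log n},\qquad h=(\log n)/\sqrt n .$$

Then $h\to0$ and $nh^2\to\infty$. For every admissible $\delta$, we have $a\asymp1/\tau=o(h)$.

**Proposition 2.** *In this model, the following hold for all large $n$.*

*(a) $\|\hat\theta-\theta^*\|\ge ch$ with probability tending to one. Hence (1) is false, whatever its constant.*

*(b) $|\hat\eta-\eta^*|\ge c\tau/n$ with probability at least $c(\log n)^{5/2}/n$. This probability exceeds $21\exp(-t)$, and $h^{1/2}a=o(\tau/n)$. Hence (2) is false, whatever its constant.*

*(c) If $\Theta$ is replaced by $\mathbb R^3$, then with probability at least $n^{-11}$ no minimizer has $\|\theta\|\le n$. Hence (3) would fail for this $\Theta$ at $t=12\log n$.*

Part (a) shows that the term $h$ in (3) is necessary. Part (b) shows the same for the term $\tau s^2$ in (4), up to the factor $d+t$.

## 4 Conclusion

The smoothed Huber estimator has exponential deviation bounds, but the sub-Gaussian rates require smaller values of $h$ and $\tau$ than LHZZ allow. Smoothing biases $\hat\theta$ at order $h$, and one large error near the change plane can move $\hat\eta$ by order $\tau/n$. I have not shown that the term $h^2$ in (4) is necessary; it is dominated whenever $nh^3\le d+t$. The Bahadur representation and the testing results of LHZZ are not examined here.

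## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

Put

$$b=h+\tau^{-(1+\delta)},\qquad \nu=\tau s^2,\qquad m=8(d+t),\qquad \lambda=4d/m\le1/2,$$

and let $Q(x)=\min(x^2/h,x)$. Throughout, $\tau\ge1$ and $b\le1$, and $b$ is as small as needed. The condition on $t$ gives $\nu/h=\{\tau d/(nh)\}(1+t/d)\le\exp(2t/d)$, so

$$(\nu/h)^\lambda\le3. \tag{5}$$

For a given $\zeta$, write $e=\|\eta-\eta^*\|$ and $v=U_2^{\rm T}(\eta-\eta^*)$. Let $I=\mathbf 1(\omega\ge0)$, $W=(X,ZI)$, $W_\eta=(X,ZK_\eta)$ and

$$D_\zeta=W_\eta^{\rm T}\theta-W^{\rm T}\theta^*,\qquad\text{so that}\qquad \ell(\zeta)=L_\tau(\epsilon-D_\zeta).$$

The letter $S$ denotes a variable $C(1+\sum_j|\xi_j|)$ with boundedly many terms. Each $\xi_j$ is $u^{\rm T}X$, $u^{\rm T}Z$ or $u^{\rm T}U_2$ for a nonrandom $u$ with $\|u\|\le1$. The variable $S$ may change from line to line and may depend on the parameter values being compared. It is always a function of $\mathcal V$, and ${\rm E}S^k\le(Ck)^{k/2}$.

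Since $K$ and $\Theta$ are bounded, $|D_\zeta|\le S$. Thus $|\psi(\epsilon-D_\zeta)|\le\Psi:=\min(\tau,|\epsilon|+S)$, and

$${\rm E}(\Psi^k\mid\mathcal V,\omega)\le\tau^{k-2}S^2\qquad(k\ge2). \tag{6}$$

By (A5), $\int|K(u+x)-K(u)|\,du\le\kappa_k|x|$ and $\int|K(u)-\mathbf 1(u\ge0)|\,du\le\kappa_k$. Because $f\le\kappa_f$, it follows that, with $x=\|\eta-\eta'\|/h$,

$$|K_\eta-K_{\eta'}|\le S\min(x,1),\qquad {\rm E}(|K_\eta-K_{\eta'}|\mid\mathcal V)\le Shx, \tag{7}$$

$${\rm E}\{|K_\eta-\mathbf 1(\omega+v\ge0)|\mid\mathcal V\}\le Ch,\qquad {\rm E}(|K_\eta-I|\mid\mathcal V)\le S(h+e). \tag{8}$$

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that if ${\rm E}|\xi|^k\le k!\,\sigma^2B^{k-2}/2$ for all integers $k\ge2$, then for every $x>0$,

$${\rm P}\{|(\mathbb P_n-{\rm E})\xi|>\sigma\sqrt{2x/n}+Bx/n\}\le2\exp(-x).$$

Integrating this tail and using $k^k\le3^kk!$ gives the form used below:

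$${\rm E}|\xi|^k\le(Ck)^k\sigma^2B^{k-2}\ \text{ for all }k\ge2\quad\Longrightarrow\quad\|(\mathbb P_n-{\rm E})\xi\|_m\le C(\sigma s+Bs^2). \tag{9}$$

### A.2 Three lemmas

**Lemma 1.** *Let $T$ be a subset of a normed space of dimension at most $2d$, contained in the ball of radius $L$ about $z_0\in T$. Suppose that $H$ is a process on $T$ with continuous paths and $\|H(z)-H(z')\|_m\le A|z-z'|^\lambda$. Then*

$$\Big\|\sup_T|H(z)-H(z_0)|\Big\|_m\le CAL^\lambda .$$

*Proof.* Rescale so that $L=1$, and let $T_0=\{z_0\}$. By volume comparison, $T$ has a $2^{-j/\lambda}$-net $T_j\subset T$ with at most $(3\cdot2^{j/\lambda})^{2d}$ points. Since $\lambda m=4d$, we have $|T_j|^{1/m}\le3\cdot2^{j/2}$.

Link each point of $T_j$ to a nearest point of $T_{j-1}$. The increment along one link has $L^m$ norm at most $A2^{1-j}$. The largest increment at level $j$ therefore has norm at most $|T_j|^{1/m}A2^{1-j}\le6A2^{-j/2}$. Sum over $j\ge1$ and use continuity. ∎

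Define the centered loss and the centered score by

$$G(\zeta)=(\mathbb P_n-{\rm E})\ell(\zeta),\qquad F(\zeta,u)=(\mathbb P_n-{\rm E})\{\psi(\epsilon-D_\zeta)W_\eta^{\rm T}u\}=-u^{\rm T}\nabla_\theta G(\zeta).$$

**Lemma 2.** *For $\zeta,\zeta'\in\Theta$ and $\|u\|,\|u'\|\le1$,*

$$\|G(\zeta)-G(\zeta')\|_m\le C\big\{(s+\nu)\|\theta-\theta'\|+sQ(\|\eta-\eta'\|)^{1/2}+\nu\min(\|\eta-\eta'\|/h,1)\big\}, \tag{10}$$

$$\|F(\zeta,u)-F(\zeta',u')\|_m\le C(s+\nu)\big(\|\theta-\theta'\|+\|\eta-\eta'\|/h+\|u-u'\|\big)^\lambda. \tag{11}$$

*Proof.* Changing $\theta$ alone changes $\ell$ by at most $\Psi S\|\theta-\theta'\|$. By (6), we can apply (9) with $\sigma=\|\theta-\theta'\|$ and $B=\tau\sigma$.

Changing $\eta$ alone changes $\ell$ by at most $\Psi S|K_\eta-K_{\eta'}|$. Let $x=\|\eta-\eta'\|/h$. By (6) and (7), the $k$th moment of this change is at most

$$\tau^{k-2}\,hx\min(x,1)^{k-1}\,{\rm E}S^{2k+2}\le(Ck)^k\,Q(hx)\,\{\tau\min(x,1)\}^{k-2}.$$

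A second application of (9) proves (10).

For (11), let $x$ now denote the distance on its right side. If $x\ge1$, bound each score by $\Psi S$ and apply (9) with $\sigma=1$ and $B=\tau$. If $x<1$, then (7) shows that $|D_\zeta-D_{\zeta'}|$ and $|W_\eta^{\rm T}u-W_{\eta'}^{\rm T}u'|$ are both at most $xS^2$. The two scores therefore differ by at most

$$\min(2\tau,xS^2)\,S+\Psi xS^2 .$$

Use (6) and the inequality $\min(2\tau,xS^2)^k\le(2\tau)^{k/2-1}(xS^2)^{k/2+1}$. They bound the $k$th moment of the difference by $(Ck)^k\tau^{k-2}x^{k/2}$. Hence (9) applies with $\sigma=x^{1/2}$ and $B=\tau x^{1/2}$, and $x^{1/2}\le x^\lambda$. ∎

Let $R(\zeta)={\rm E}\ell(\zeta)$ and $\Sigma={\rm E}(WW^{\rm T})$. Let $\theta^\circ$ minimize $R(\cdot,\eta^*)$ over $\Theta_\theta$, and put

$$\zeta^\circ=(\theta^\circ,\eta^*),\qquad N(\zeta)^2=\|\theta-\theta^\circ\|^2+Q(e).$$

Centering at $\theta^\circ$ separates the bias in $\theta$ from the bound on $\eta$. The definition of $Q$ gives

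$$e\le h^{1/2}N(\zeta)+N(\zeta)^2. \tag{12}$$

**Lemma 3.** *The eigenvalues of $\Sigma$ are at least $c$. For all $\zeta\in\Theta$,*

$$\|\nabla_\theta R(\zeta)-\Sigma(\theta-\theta^*)\|\le C(b+e), \tag{13}$$

$$R(\zeta)-R(\zeta^\circ)\ge cN(\zeta)^2-Chb^2. \tag{14}$$

*Proof.* We have $R(\zeta)={\rm E}\Lambda(D_\zeta)$, where $\Lambda(x)={\rm E}L_\tau(\epsilon-x)$. The inequality $|u-\psi(u)|\le|u|^{2+\delta}\tau^{-(1+\delta)}$ and Chebyshev's inequality give

$$|\Lambda'(x)-x|\le C(1+|x|)^{2+\delta}\tau^{-(1+\delta)},\qquad \Lambda''(x)={\rm P}(|\epsilon-x|\le\tau)\ge1-\frac{C+x^2}{\tau^2}. \tag{15}$$

Here $\Lambda'$ is Lipschitz, and the second relation holds almost everywhere. By (A4), $f\ge\delta_{f_0}/2$ on $[-w_0,w_0]$, where $w_0=\delta_{f_0}/(2\kappa_f)$.

*Step 1: the $\theta$ direction.* Given $\mathcal V$, both values of $I$ have probability at least $c$. Hence, for $u=(u_1,u_2)$,

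$$u^{\rm T}\Sigma u\ge c\,{\rm E}\{(X^{\rm T}u_1)^2+(X^{\rm T}u_1+Z^{\rm T}u_2)^2\}\ge c\|u\|^2 .$$

For a unit vector $u$, we have $u^{\rm T}\nabla_\theta R={\rm E}\{\Lambda'(D_\zeta)W_\eta^{\rm T}u\}$. Replace $\Lambda'(D_\zeta)$ by $D_\zeta$ using (15), and then $K_\eta$ by $I$ using (8). The result is $u^{\rm T}\Sigma(\theta-\theta^*)$, and the total error is at most $C(b+e)$. This proves (13).

By (15) and (8), the curvature of $R(\cdot,\eta^*)$ on $\Theta_\theta$ in a unit direction $u$ is at least

$${\rm E}\{(1-S^2/\tau^2)(W_{\eta^*}^{\rm T}u)^2\}\ge u^{\rm T}\Sigma u-Ch-C\tau^{-2}\ge c .$$

Since $\Theta_\theta$ is convex, $(\theta-\theta^\circ)^{\rm T}\nabla_\theta R(\zeta^\circ)\ge0$ for all $\theta\in\Theta_\theta$. Combining this with the curvature bound, and with (13) after choosing $\theta=\theta^*$, gives

$$R(\theta,\eta^*)-R(\zeta^\circ)\ge c\|\theta-\theta^\circ\|^2,\qquad \|\theta^\circ-\theta^*\|\le Cb. \tag{16}$$

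*Step 2: the $\eta$ direction.* At the point $\eta^*+x(\eta-\eta^*)$, with $0\le x\le1$ and $w=xv$, the derivative of $R$ in $x$ is

$${\rm E}\big[\Lambda'(D)\,Z^{\rm T}\beta\,v\,h^{-1}K'\{(\omega+w)/h\}\big],$$

where $D$ is evaluated at that point. The conditional mean of $h^{-1}|K'\{(\omega+w)/h\}|$ given $\mathcal V$ is at most $\kappa_f\kappa_k$. By (15), replacing $\Lambda'(D)Z^{\rm T}\beta$ by $(Z^{\rm T}\beta^*)^2[K\{(\omega+w)/h\}-I]$ therefore costs at most $C(b+\|\theta-\theta^*\|)e$.

The remaining integral over $\omega$ is

$$\int\{K(u)-\mathbf 1(u\ge w/h)\}K'(u)f(hu-w)\,du=f(-w)\{K(w/h)-\tfrac12\}+O(h).$$

This uses $|f'|\le\kappa_f$, $\int|uK'|\le\kappa_k$ and $\int KK'=1/2$. Integrating over $x$ yields

$$R(\zeta)-R(\theta,\eta^*)\ge{\rm E}\Big[(Z^{\rm T}\beta^*)^2\int_0^vf(-w)\{K(w/h)-\tfrac12\}\,dw\Big]-C(b+\|\theta-\theta^*\|)e .$$

By (A1) and the Paley–Zygmund inequality, the event $\mathcal E=\{|v|\ge c_1e\}$ has probability at least $c$ for some constant $c_1>0$. Decrease $c_1$ so that $c_1e\le w_0$ throughout $\Theta$. As $\mathcal E$ depends only on $U_2$, (A1) also gives ${\rm E}\{(Z^{\rm T}\beta^*)^2\mathbf 1_{\mathcal E}\}\ge c$.

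By (A6) and the symmetry of $K$, the inner integral is always nonnegative, and it is at least $cQ(e)$ on $\mathcal E$. Together with (16), this gives

$$R(\zeta)-R(\zeta^\circ)\ge cN^2-C(b+\|\theta-\theta^\circ\|)e. \tag{17}$$

Suppose that $e\le c_2$ and $b\le c_2$ for a small constant $c_2$. Then $e^2=Q(e)\max(h,e)\le c_2N^2$. By (12), the subtracted term in (17) is at most $Cbh^{1/2}N+C(b+c_2^{1/2})N^2$. This proves (14) for $e\le c_2$.

*Step 3: the case $e>c_2$.* Let $\tilde D_\zeta$ be $D_\zeta$ with $K_\eta$ replaced by $\mathbf 1(\omega+v\ge0)$, so that $\tilde D_{\zeta^*}=0$. By (15) and (8),

$$R(\zeta)=\Lambda(0)+\tfrac12{\rm E}\tilde D_\zeta^2+O(b).$$

Fix $\mathcal V$ in $\mathcal E$. As a function of $\omega\in(-c_1e,c_1e)$, the variable $\tilde D_\zeta$ is constant apart from a jump of size $|Z^{\rm T}\beta^*|$ at zero. Thus $|\tilde D_\zeta|\ge|Z^{\rm T}\beta^*|/2$ on one half of this interval, and ${\rm E}\tilde D_\zeta^2\ge ce$. Consequently,

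$$R(\zeta)-R(\zeta^\circ)\ge R(\zeta)-R(\zeta^*)\ge cc_2-Cb .$$

For small $b$, the right side is bounded below by a positive constant. Since $N\le C$ on $\Theta$, (14) follows. ∎

### A.3 Proof of the theorem

If $\nu>1$, both bounds follow from (A7). Assume that $\nu\le1$, and put

$$\rho_0=s+\min(\nu h^{-1/2},\nu^{1/2})+h^{1/2}b ,$$

so that $\rho_0\ge s+\nu$.

*The bound on $\hat\eta$.* Fix $\rho\ge\rho_0$, and let $e_\rho=\max(h^{1/2}\rho,\rho^2)$, so that $Q(e_\rho)=\rho^2$. The set $T_\rho=\{\zeta\in\Theta:N(\zeta)\le\rho\}$ lies in the unit ball about $\zeta^\circ$ for the norm $\max(\|\theta\|/\rho,\|\eta\|/e_\rho)$.

Take two points of $T_\rho$ at distance $x\le2$ in this norm. Since $Q(xe_\rho)\le2x\rho^2$, the first two terms in (10) are at most $C\rho_0\rho x^\lambda$. The third term obeys the same bound, by the following two cases.

- If $\nu\le h$, then
$$\nu\min(xe_\rho/h,1)\le\nu h^{-1/2}Q(xe_\rho)^{1/2}\le C\rho_0\rho x^\lambda .$$
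- If $\nu>h$, then $\rho^2\ge\nu>h$ and $e_\rho=\rho^2$. By (5),
$$\nu\min(xe_\rho/h,1)\le\nu x^\lambda(\nu/h)^\lambda(\rho^2/\nu)^\lambda\le3\nu^{1/2}\rho x^\lambda\le3\rho_0\rho x^\lambda .$$

Lemma 1 now gives

$$\Big\|\sup_{T_\rho}|G(\zeta)-G(\zeta^\circ)|\Big\|_m\le C\rho_0\rho. \tag{18}$$

Let $\rho=2^j\rho_0$ with $j\ge j_0$, where $j_0$ is a large constant. Suppose that $\rho/2<N(\hat\zeta)\le\rho$. Since $\mathbb P_n\ell(\hat\zeta)\le\mathbb P_n\ell(\zeta^\circ)$ and $hb^2\le\rho_0^2$, (14) forces the supremum in (18) to be at least $c\rho^2$. By Markov's inequality, this has probability at most $(C2^{-j})^m$.

For large $j_0$, the sum of these probabilities over $j\ge j_0$ is at most $\exp(-m)$. Outside an event of that probability, $N(\hat\zeta)\le C\rho_0$. Then (12) and $s^2\le\nu$ give

$$\|\hat\eta-\eta^*\|\le C(h^{1/2}\rho_0+\rho_0^2)\le C(h^{1/2}s+\nu+hb).$$

This is (4). As $h^{1/2}s\le h+s^2$, it implies $\|\hat\eta-\eta^*\|\le C(h+\nu)$.

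*The bound on $\hat\theta$.* Apply Lemma 1 to $F$ on the set

$$\{(\zeta,u):\zeta\in\Theta,\ e\le C(h+\nu),\ \|u\|\le1\},$$

with the norm in (11) and the center $(\zeta^*,0)$, at which $F$ vanishes. The radius is $L=C(1+\nu/h)$, and $L^\lambda\le C$ by (5). By Markov's inequality, outside a second event of probability at most $\exp(-m)$,

$$\|\nabla_\theta G(\hat\zeta)\|\le C(s+\nu).$$

Convexity of $\Theta_\theta$ gives $(\hat\theta-\theta^*)^{\rm T}\nabla_\theta(R+G)(\hat\zeta)\le0$. By (13),

$$c\|\hat\theta-\theta^*\|^2\le(\hat\theta-\theta^*)^{\rm T}\Sigma(\hat\theta-\theta^*)\le C(b+s+\nu)\|\hat\theta-\theta^*\| .$$

This is (3). Finally, $2\exp(-m)\le\exp(-t)$. ∎

## Appendix B: Proofs of the propositions

### B.1 Proof of Proposition 1

Let $\bar f$ be the density of $\omega$ given $(y,X,Z,U_2)$. The printed (A4) requires $|\bar f'|\le\kappa_f$ and $\bar f(0)\ge\delta_{f_0}$.

Fix $M>0$, and let $A=Z^{\rm T}\beta^*\mathbf 1(|Z^{\rm T}\beta^*|\le M)$. The variable

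$$\xi=(y-X^{\rm T}\alpha^*)A=\epsilon A+A^2I$$

is an integrable function of $(y,X,Z)$. By (A2), for $w>0$,

$${\rm E}\{A^2\mathbf 1(0\le\omega<w)\}={\rm E}\big[\xi\{\mathbf 1(0\le\omega<w)-\mathbf 1(-w<\omega<0)\}\big]={\rm E}\Big[\xi\int_0^w\{\bar f(u)-\bar f(-u)\}\,du\Big].$$

The left side is at least $(\delta_{f_0}w-\kappa_fw^2/2){\rm E}A^2$, and the right side is at most $\kappa_fw^2{\rm E}|\xi|$. Dividing by $w$ and letting $w\downarrow0$ gives ${\rm E}A^2=0$ for every $M$. Hence $Z^{\rm T}\beta^*=0$ almost surely, which contradicts the eigenvalue condition in (A1). ∎

### B.2 Proof of Proposition 2

Apply Theorem 1 with $t=2\log n$ and $\delta=0$. On an event $\Omega$ of probability at least $1-n^{-2}$,

$$\|\hat\theta-\theta^*\|\le Ch,\qquad|\hat\eta|\le C/\tau=o(h).$$

On $\Omega$, the point $\hat\zeta$ is interior and $\hat\beta\ne0$. Hence $\mathbb P_ng_1(\hat\zeta)=\mathbb P_ng_2(\hat\zeta)=0$, where

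$$g_1(\zeta)=\psi(\epsilon-D_\zeta)K_\eta,\qquad g_2(\zeta)=\psi(\epsilon-D_\zeta)K'\{(U_1+\eta)/h\}.$$

Let $J=(1+|\epsilon|)K'(U_1/h)$, so that ${\rm E}J+{\rm E}J^2\le Ch$. The logistic function satisfies $|K''|\le K'$, and so $K'(u+x)\le3K'(u)$ for $|x|\le1$. Also, $|D_\zeta|\le5$ on $\Theta$. For $|\eta|\le h$, the mean value theorem gives

$$|g_1(\zeta)-g_1(\zeta^*)|\le C\|\theta-\theta^*\|+CJ|\eta|/h,\qquad |g_2(\zeta)-g_2(\zeta^*)|\le CJ(\|\theta-\theta^*\|+|\eta|/h). \tag{19}$$

*(a)* By (15) and the symmetry of $K$,

$${\rm E}g_1(\zeta^*)={\rm E}\{(I-K_{\eta^*})K_{\eta^*}\}+O(1/\tau)=h\int_0^\infty\{1-K(u)\}\{2K(u)-1\}\phi(hu)\,du+o(h)\ge ch .$$

The variance of $g_1(\zeta^*)$ is bounded and $n^{-1/2}=o(h)$. Hence $\mathbb P_ng_1(\zeta^*)\ge ch$ with probability tending to one. Moreover, $(\mathbb P_nJ)|\hat\eta|/h=o_P(h)$. Since $\mathbb P_ng_1(\hat\zeta)=0$, the first bound in (19) gives $\|\hat\theta-\theta^*\|\ge ch$ with probability tending to one.

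*(b)* Let $A_i=\{|U_{1i}|\le h,\ \epsilon_i\ge2\tau\}$. Then

$$n{\rm P}(A_i)\asymp nh\tau^{-3}=(\log n)^{5/2}/n\to0 .$$

The variable $g_2(\zeta^*)$ has variance at most ${\rm E}J^2\le Ch$. Its mean is zero, by the symmetry $(\epsilon,U_1)\mapsto(-\epsilon,-U_1)$. Let $B_i$ be the event that no $A_j$ with $j\ne i$ occurs and that

$$\Big|\sum_{j\ne i}g_{2j}(\zeta^*)\Big|\le C\sqrt{nh},\qquad\sum_{j\ne i}J_j\le Cnh .$$

For large $C$, the inequalities of Chebyshev and Markov give ${\rm P}(B_i)\ge1/2$. The events $A_i$ and $B_i$ are independent, and the events $A_i\cap B_i$ are disjoint. Thus $\Omega\cap\bigcup_i(A_i\cap B_i)$ has probability at least $c(\log n)^{5/2}/n$.

On $\Omega\cap A_i\cap B_i$, we have $g_{2i}(\hat\zeta)\ge\tau K'(2)$. The equation $\mathbb P_ng_2(\hat\zeta)=0$ and (19) then give

$$\tau K'(2)\le C\sqrt{nh}+Cnh^2+Cn|\hat\eta| .$$

The first two terms on the right are $o(\tau)$, so $|\hat\eta|\ge c\tau/n$.

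*(c)* Let $L=3\sqrt{\log n}$, and consider the event

$$U_{11}\ge L+1,\qquad n^2\le\epsilon_1\le2n^2,\qquad\max_{i\ge2}U_{1i}\le L-1,\qquad\sum_{i\ge2}|y_i|\le3n .$$

The first two conditions have joint probability $n^{-21/2+o(1)}$. The last two are independent of them and hold with probability tending to one, because ${\rm E}|y|\le2$. The event therefore has probability at least $n^{-11}$.

On this event, the point $(\alpha,\beta,\eta)=(0,y_1,-L)$ has total loss at most $\tau\{3n+ny_1\exp(-1/h)\}\le4n\tau$. Any point with $\|\theta\|\le n$ has loss at least $\tau(n^2-2n-\tau/2)$ from the first observation alone, and so it is not a minimizer. ∎
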